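\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{Theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\Enc}{\mathrm{Enc}}
\allowdisplaybreaks

\begin{document}

\title{Zero-Error Hierarchical Secure Gradient Aggregation with Straggling Inter-Helper Links and User Dropouts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical secure coded gradient aggregation, $K$ users reach a master through $N$ cooperating helpers, with a resiliency threshold $N_r$ on both hops and at most $T$ colluding helpers. When the links between helpers are reliable, both optimal rates are known to be $\frac{1}{N_r-T}$. We let these links straggle too: in every round each helper may miss $S\le N-N_r$ of the others, and up to $D$ users may drop out. The master sends nothing, collusion is passive, the helpers may hold keys from a trusted dealer, and the gradients are long. Let $\ell=\min\{S,D\}$. We show that aggregation hidden from the helpers is feasible exactly when $N_r>S+T$, and for $T\ge\ell$ we determine the zero-error region. The optimal user-to-helper rate is $\frac{1}{N_r-S-T}$, the optimal helper-to-master rate is $\frac{\ell+1}{N_r-T}$, and in the worst case the master must learn $\ell$ gradients beyond the sum. No fixed number of rounds and no amount of traffic between helpers improves these values. For $T<\ell$, the first and third values remain optimal and the second is optimal within a factor of two. If a vanishing error probability is allowed, the factor $\ell+1$ and the leakage both disappear, and we find the exact error exponent in the number of rounds. The converse covers nonlinear schemes and combines a cubical Sperner lemma with the security constraint.
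\end{abstract}

\section{Introduction}
Federated learning repeatedly sums the gradients of many mobile users. Secure aggregation \cite{Bonawitz} lets a server compute this sum without seeing the summands, even though some users drop out. Its information-theoretic limits were found by Zhao and Sun \cite{ZhaoSun}, and recent extensions include \cite{LiHSA,LiDSA,Zhu}. In \cite{Bonawitz,ZhaoSun,LiHSA}, the server handles dropouts by announcing who has survived and then collecting further messages.

When the server is far away, it is natural to place helpers near the users. Prakash \emph{et al.} \cite{Prakash} introduced coded gradient aggregation for such a network with straggling user-to-helper links, and further codes appear in \cite{Sasidharan,Krishnan}. Lu, Cheng, Kang and Liu \cite{Lu} added security, straggling helper-to-master links, and communication between helpers. They proved that both optimal rates equal $\frac{1}{N_r-T}$. Their scheme has zero error and perfect security, each user transmits once, and the master never transmits.

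One of the three kinds of links in \cite{Lu} is exempt from straggling, namely the links between helpers. Accordingly, all helpers know which uploads arrived, and a user who reaches too few helpers is simply removed from the problem. If the links between helpers straggle as well, two helpers may disagree about whether that user has dropped out. Results in distributed computing \cite{FLP,BG,HS,SZ} suggest that such disagreement cannot always be resolved. They do not tell us what it costs, because the helpers are not required to agree on anything. They only have to send messages from which the master can decode some admissible sum.

In this paper, we determine this cost. The helpers may exchange messages of any length for any fixed number of rounds, but in each round every helper may miss $S\le N-N_r$ of the others. At most $D$ users drop out. As in \cite{Lu}, the master is silent, collusion is passive, and a dealer supplies keys to the helpers. Put $\ell=\min\{S,D\}$ and suppose $N_r>S+T$, which is necessary for feasibility. For long gradients, we prove the following.
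\begin{itemize}
\item With zero error and $T\ge\ell$, the optimal helper-to-master rate is exactly $\frac{\ell+1}{N_r-T}$. For $T<\ell$ we determine it only within a factor of two. When $D\ge S$, the formula holds if and only if $T\ge \ell$.
\item With zero error, the smallest worst-case leakage to the master is exactly $\ell$ gradients, for every $T$. Hence one straggling inter-helper link per helper and one dropout already make zero error incompatible with perfect security.
\item With vanishing error, perfect security is achievable, and the optimal helper-to-master rate returns to $\frac{1}{N_r-T}$. For $\ell\ge1$, the best error probability in $r$ rounds is $\Theta\big((\lceil N/S\rceil-1)^{-r}\big)$.
\end{itemize}
Under both error criteria, the optimal user-to-helper rate is $\frac{1}{N_r-S-T}$.

The closest converse that we know is for multi-version coding. Wang and Cadambe \cite{WC} showed that if any $c$ non-communicating servers must yield a sufficiently recent one among $v$ versions of a file, then each must store a fraction $\frac{v}{c+v-1}$ of the file. As in their proof, we count messages along a sequence of states in which one node changes at a time. Here, however, the nodes interact, so a change at one node can spread to all of them. We control this with a Sperner-type argument, as is done for set agreement \cite{BG,HS,SZ,CHLT}. We build a grid of straggling patterns on which each helper can compute, from its view of one pattern, its responses to all the patterns of a cell. Security then makes all responses of $T$ chosen helpers useless, and for $T\ge\ell$ the count becomes tight.

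Our schemes combine the Vandermonde encoding used in \cite{Lu} with known agreement tools: the $S+1$ proposers of Chaudhuri \cite{Chaudhuri}, a common-core argument as in \cite{CR}, and approximate agreement followed by a random choice as in \cite{FKT}. The base $\lceil N/S\rceil-1$ is Fekete's convergence rate for approximate agreement \cite{Fekete}, and we adapt his update rule. Chains of indistinguishable executions were used to bound the failure probability of randomized consensus in \cite{AC}.

\subsection{Paper Organization}
The model is defined in Section \ref{sec:model} and the results are stated in Section \ref{sec:main}. Section \ref{sec:ach} gives an example followed by the general schemes. The converses are in Section \ref{sec:conv}, and Section \ref{sec:end} concludes.

\subsection{Notations}
We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$, $x^+=\max\{x,0\}$ and $X_{\cA}=(X_n)_{n\in\cA}$. For a set $\cI$ of users, $W(\cI)=\sum_{k\in\cI}W_k$. Logarithms are to base $q$.

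\section{System Model}\label{sec:model}
There are $K$ users, $N$ helpers and one master, connected by private links as in \cite{Lu}. The parameters satisfy $1\le N_r\le N-1$, $0\le S\le N-N_r$, $0\le T\le N$ and $0\le D\le K-1$. Throughout,
\[
\ell\triangleq\min\{S,D\}.
\]

User $k$ holds a uniform gradient $W_k\in\mathbb F_q^L$ and private randomness $F_k$. Helper $n$ holds a key $Z_n$, which includes any randomness that it uses. The keys may be arbitrarily correlated with one another. The variables $W_1,\dots,W_K,F_1,\dots,F_K,Z_{[N]}$ are independent and take finitely many values. An $r$-round scheme has three phases.

\subsubsection{Users Uploading Phase}
User $k$ sends helper $n$ a function $X_{k,n}\in\mathbb F_q^{L_X}$ of $(W_k,F_k)$. Helper $n$ misses the users in a set $\cE_{0,n}\subseteq[K]$. A user \emph{survives} if it reaches at least $N_r$ helpers, and \emph{drops out} otherwise. At most $D$ users drop out.

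\subsubsection{Sharing and Computation Phase}
The \emph{state} of a helper consists of its key and all that it has received so far. In round $t\in[r]$, each helper sends each other helper a function of its state, of any length. Helper $n$ misses the helpers in a set $\cE_{t,n}\subseteq[N]\setminus\{n\}$ with $|\cE_{t,n}|\le S$. It \emph{hears} all the rest, itself included. After round $r$, it computes a response $Y_n\in\mathbb F_q^{L_Y}$ from its state.

We call $\bnu=(\cE_{t,n})_{t\in[0:r],n\in[N]}$ the \emph{pattern}. It is arbitrary subject to the above limits, does not depend on the random variables, and is not announced to the users or helpers. We write $Y_n^{\bnu}$ when the pattern needs to be shown.

\subsubsection{Reconstruction Phase}
The master receives $Y_{\cA}$ for an arbitrary $\cA\subseteq[N]$ with $|\cA|\ge N_r$. From $(\cA,Y_{\cA})$ it computes a set $\hat\cI\subseteq[K]$ and a vector $\hat W$. Our converses allow the decoder to depend on $\bnu$, but our schemes do not need this.

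\subsubsection*{Correctness}
The output is correct if $\hat\cI$ contains every surviving user and $\hat W=W(\hat\cI)$. A user who dropped out may thus be included or left out. The error probability $\varepsilon$ is the maximum over all $\bnu$ and $\cA$ of the probability of an incorrect output.

As in \cite{Lu}, security must hold even if the straggling messages eventually arrive. The \emph{view} $V_n$ of helper $n$ therefore consists of $Z_n$ and all messages addressed to it, missed or not.

\subsubsection*{Security Against Helpers}
Every scheme must satisfy
\begin{align}\label{eq:sec}
I\left(W_{[K]};V_{\cT}\mid W_{\cU},F_{\cU}\right)=0
\end{align}
for all $\bnu$, all $\cU\subseteq[K]$, and all $\cT\subseteq[N]$ with $|\cT|\le T$.

\subsubsection*{Security Against the Master}
Let $O=(\hat\cI,W(\hat\cI))$, where $\hat\cI$ is the set output for $\cA=[N]$. A scheme has \emph{leakage} at most $\Lambda$ if, for all $\bnu,\cU,\cT$ as above and all values $w$ of $W_{[K]}$, with probability one,
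\begin{align}\label{eq:leak}
&\Pr\left(w\mid Y_{[N]},V_{\cT},O,W_{\cU},F_{\cU}\right)\nonumber\\
&\qquad\le q^{\Lambda L}\Pr\left(w\mid O,W_{\cU},F_{\cU}\right).
\end{align}
Thus $\Lambda$ is a worst-case leakage, measured in gradients. The case $\Lambda=0$ says that
\[
I(W_{[K]};Y_{[N]},V_{\cT}\mid O,W_{\cU},F_{\cU})=0,
\]
which is the perfect security required in \cite{Lu}.

A tuple $(R_X,R_Y,\Lambda)$ belongs to the \emph{zero-error region} $\mathcal R_0^*$ if for every $\eta>0$ there is an $r$ such that, for arbitrarily large $L$, some $r$-round scheme has $\varepsilon=0$, leakage at most $\Lambda+\eta$, and
\begin{align}\label{eq:rates}
L_X/L\le R_X+\eta,\qquad L_Y/L\le R_Y+\eta.
\end{align}
The \emph{vanishing-error region} $\mathcal R^*$ of pairs $(R_X,R_Y)$ is defined in the same way, but with $\varepsilon\le\eta$ and leakage exactly $0$.

\section{Main Results}\label{sec:main}
\begin{Theo}\label{th:zero}
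If $N_r\le S+T$, then $\mathcal R_0^*=\emptyset$. If $N_r>S+T$ and $T\ge\ell$, then $\mathcal R_0^*$ is the set of tuples satisfying
\begin{align}\label{eq:region}
R_X\ge\frac{1}{N_r-S-T},\quad R_Y\ge\frac{\ell+1}{N_r-T},\quad\Lambda\ge\ell.
\end{align}
If $N_r>S+T$ and $T<\ell$, then \eqref{eq:region} is still sufficient, its bounds on $R_X$ and $\Lambda$ are still necessary, and it is necessary that
\begin{align}\label{eq:smallT}
R_Y\ge\frac{\ell+1}{N_r+\ell-2T}.
\end{align}
If in this last case $D\ge S$, then $\mathcal R_0^*$ contains a tuple with $R_Y<\frac{\ell+1}{N_r-T}$.
\end{Theo}
\begin{IEEEproof}
Achievability is shown in Subsections \ref{sub:gen} and \ref{sub:sharp}. The converse is given in Subsections \ref{sub:cut}, \ref{sub:RY} and \ref{sub:leak}.
\end{IEEEproof}

Let $\varepsilon_r$ be the limit inferior, as $L\to\infty$, of the infimum of $\varepsilon$ over all $r$-round schemes with leakage $0$, at any rates.

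\begin{Theo}\label{th:eps}
If $N_r\le S+T$, then $\mathcal R^*=\emptyset$. Otherwise, $\mathcal R^*$ is the set of pairs satisfying
\[
R_X\ge\frac{1}{N_r-S-T},\qquad R_Y\ge\frac{1}{N_r-T}.
\]
If $N_r>S+T$ and $\ell\ge1$, then for $m=\lceil N/S\rceil$ and $r\ge5$,
\begin{align}\label{eq:exp}
\frac{1}{(m-1)^{r+1}+1}\le\varepsilon_r\le\frac{2S}{(m-1)^{r-4}-1},
\end{align}
and the upper bound is achieved at the optimal rates.
\end{Theo}
\begin{IEEEproof}
See Subsection \ref{sub:eps} for achievability, and Subsections \ref{sub:cut} and \ref{sub:exp} for the converse.
\end{IEEEproof}

\begin{remark}
For $S=0$, both theorems give the rates of \cite{Lu}. In general, the ratio between the two helper-to-master rates is unbounded. For example, let $N=3T+1$, $N_r=2T+1$ and $D\ge S=T$. With vanishing error, the helpers together send less than three gradients' worth of symbols. With zero error, the worst-case response is as long as a whole gradient.
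\end{remark}

\begin{remark}
The bounds on $R_Y$ do not use \eqref{eq:leak}, so they hold even if the master is trusted. For $T<\ell$ we have not found the optimal $R_Y$. The two bounds differ by the factor $1+\frac{\ell-T}{N_r-T}$, which is less than $2$ because $N_r-T>S$.
\end{remark}

\section{Proof of Theorems \ref{th:zero} and \ref{th:eps}: Achievability when $N_r>S+T$}\label{sec:ach}
In this section $N-S\ge N_r>S$. Since $L$ may be large, we can group symbols into an extension field, and so we take $q$ as large as needed.

\subsection{Motivating Example: $K=3$, $N=4$, $N_r=3$, $S=T=D=1$}
Let $W_k=(W_{k,1},W_{k,2})\in\mathbb F_7^2$. User $k$ uploads $X_{k,n}=W_k+nF_k$. The dealer draws $\Gamma_k,F_k'\in\mathbb F_7^2$ and $F_k''\in\mathbb F_7$, and gives helper $n$ the keys
\[
\Gamma_k+nF_k',\qquad \Gamma_{k,1}+n\Gamma_{k,2}+n^2F_k''.
\]
Each helper adds the first key to the upload and announces the result. Any two announcements reveal $W_k+\Gamma_k$. From this and the second key, helper $n$ obtains
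\[
P_{k,n}=W_{k,1}+nW_{k,2}-n^2F_k''.
\]

Suppose that users 1 and 2 reach all helpers, while user 3 reaches only helpers 2 and 3. In round 1, let helper 1 miss helper 2, and let helper 2 miss helper 4. Helper 1 sees one announcement for user 3, which is too few, and proposes $\cI_1=\{1,2\}$. Helper 2 sees two. For all it knows, user 3 also reached helper 4 and survived, so it proposes $\cI_2=\{1,2,3\}$.

After three more rounds, one proposal has reached all helpers, but a helper may not know which one. It therefore sends $\sum_{k\in\cI_i}P_{k,n}$ for each proposal that it holds. Apart from a short header, this gives $R_X=R_Y=1$. If both proposals reach everyone, the master learns $W_3$. Theorem \ref{th:zero} says that no zero-error scheme avoids either the second symbol or such a leak.

\subsection{General Zero-Error Scheme}\label{sub:gen}
Put $a=N_r-S-T$ and $b=N_r-T$, and let $ab$ divide $L$. Fix distinct nonzero $\alpha_1,\dots,\alpha_N\in\mathbb F_q$. For $h\in\{a,b\}$, split $U\in\mathbb F_q^L$ into $h$ equal parts, let $F$ consist of $T$ parts of the same length, and define
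\[
\Enc_h(U;F)_n=\sum_{i=1}^h\alpha_n^{i-1}U_i+\sum_{j=1}^T\alpha_n^{h+j-1}F_j.
\]
This linear map has two standard properties.
\begin{itemize}
\item[(P1)] Any $h+T$ entries determine $(U,F)$.
\item[(P2)] For fixed $U$, any $T$ entries are in bijection with $F$.
\end{itemize}

\emph{Users Uploading Phase.} User $k$ sends $X_{k,n}=\Enc_a(W_k;F_k)_n$, where $F_k$ is uniform.

\emph{Sharing and Computation Phase.} The dealer draws independent uniform $\Gamma_k,F_k',F_k''$ and sets
\[
Z_n=\big(\Enc_a(\Gamma_k;F_k')_n,\ \Enc_b(\Gamma_k;F_k'')_n\big)_{k\in[K]}.
\]
In round 1, for each user $k$ that reached it, helper $n$ sends everyone
\[
X_{k,n}+\Enc_a(\Gamma_k;F_k')_n=\Enc_a(W_k+\Gamma_k;F_k+F_k')_n.
\]
For $i\in[S+1]$, let $\cI_i$ be the set of users for which helper $i$ now has at least $N_r-S=a+T$ such values. Since helper $i$ misses at most $S$ helpers, $\cI_i$ contains every surviving user. By (P1), helper $i$ can form \emph{proposal} $i$, namely
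\[
\big(i,\ \cI_i,\ (W_k+\Gamma_k)_{k\in\cI_i}\big).
\]
In rounds 2, 3 and 4, every helper forwards all the proposals that it holds. The next lemma is proved in Subsection \ref{sub:lem}.

\begin{lemma}\label{lem:core}
For every pattern, some proposal $i^*$ is held by all helpers after round 4.
\end{lemma}

If helper $n$ holds proposal $i$, it computes
\begin{align}
P_n(\cI_i)&=\sum_{k\in\cI_i}\big(\Enc_b(W_k+\Gamma_k;0)_n-\Enc_b(\Gamma_k;F_k'')_n\big)\nonumber\\
&=\Enc_b\Big(W(\cI_i);-\sum_{k\in\cI_i}F_k''\Big)_n.\label{eq:share}
\end{align}
This share is linear in the indicator vector of $\cI_i$. There are $S+1$ indicator vectors, and they agree outside at most $D$ coordinates. Hence their differences span a space of dimension at most $\ell$, and the vectors themselves span one of dimension at most $\ell+1$.

The response $Y_n$ has a header that lists the pairs $(i,\cI_i)$ held by helper $n$. This is followed by the shares for a maximal linearly independent subfamily of these sets, chosen by a fixed rule.

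\subsubsection*{Proof of Correctness}
By linearity, the master obtains $P_n(\cI_i)$ for every proposal $i$ held by a helper $n\in\cA$. It selects the least $i$ held by all of $\cA$, which exists by Lemma \ref{lem:core}. As $|\cA|\ge b+T$, it decodes $W(\cI_i)$ by (P1).

\subsubsection*{Security Against Helpers}
For both security constraints, it suffices to treat $|\cT|=T$. Let $\Omega=(\Omega_k)_{k\in[K]}$, where
\begin{align*}
\Omega_k=\big(&W_k+\Gamma_k,\ F_k+F_k',\\
&\Enc_a(\Gamma_k;F_k')_{\cT},\ \Enc_b(\Gamma_k;F_k'')_{\cT}\big).
\end{align*}
For a fixed pattern, $\Omega$ determines $Z_{\cT}$, $X_{[K],\cT}$ and every message between helpers. It therefore determines $V_{\cT}$.

For fixed $W_k$, (P2) shows that $(\Gamma_k,F_k,F_k',F_k'')\mapsto\Omega_k$ is a bijection. Hence $\Omega_k$ is uniform and independent of $W_k$. The variables of different users are independent, so
\begin{align}\label{eq:omega}
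I(W_{[K]};\Omega\mid W_{\cU},F_{\cU})=0,
\end{align}
which proves \eqref{eq:sec}.

\subsubsection*{Security Against the Master}
The shares $P_{\cT}(\cI_i)$ are functions of $\Omega$. By \eqref{eq:share} and (P2), they determine $P_{[N]}(\cI_i)$ once $W(\cI_i)$ is known. Thus $(Y_{[N]},V_{\cT})$ is a function of $\Omega$ and the sums $W(\cI_i)$, $i\in[S+1]$.

The set $\hat\cI$ is one of the $\cI_i$ and is fixed by the pattern. Given $(O,W_{\cU},F_{\cU})$, the gradients are therefore uniform on an affine space. By \eqref{eq:omega}, conditioning on $\Omega$ does not change this distribution. The other sums impose at most $\ell L$ further linear equations, so they multiply each probability by at most $q^{\ell L}$. Averaging gives \eqref{eq:leak} with $\Lambda=\ell$.

\subsubsection*{Rate}
We have $L_X=L/a$ and $L_Y=(\ell+1)L/b+O(1)$, since the header length does not depend on $L$. Hence \eqref{eq:region} is achievable in four rounds.

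\begin{remark}
The silence of the master matters. Suppose it could collect the headers, select $i$, and send $i$ to $N_r$ helpers. Since $N_r>S$, one more round would give every helper both this index and the proposal, and a single share would suffice. By Theorem \ref{th:zero}, cooperation among the helpers cannot replace these $\lceil\log_2(S+1)\rceil$ bits of feedback when $\ell\ge1$.
\end{remark}

\subsection{A Smaller Rate when $D\ge S>T$}\label{sub:sharp}
Add a fifth round of forwarding. A helper \emph{certifies} $i$ if every helper that it hears in round 5, itself included, sends proposal $i$. All helpers certify $i^*$. If any helper certifies $i$, then at least $N-S>S$ helpers sent it, so all helpers now hold it.

Helper $n$ picks an index $j_n$ that it does not certify, or $j_n=1$ if it certifies all indices. Among the proposals that it holds, it sends a \emph{short} share for $j_n$ and a \emph{long} share for each of the others.

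Fix $\cA$ with $|\cA|=N_r$. We claim that for some $i$, every member of $\cA$ sends a share, and the $T+1$ members with the largest indices send long ones. If no helper certifies all indices, take $i=i^*$. Otherwise, all helpers hold all proposals. The $T+1\le S$ helpers in question then pick at most $S$ indices, and any remaining index will do.

Put $u=(S+2)^{N+1}$ and work on blocks of $bu$ symbols. We replace $\Enc_b$, also in the keys, by the following code. For $U\in\mathbb F_q^{bu}$ and $j\in[2u]$, the $j$-th symbol of helper $n$ is
\[
\langle c_{j,n},U\rangle+f_j(\alpha_n),
\]
where the $c_{j,n}$ are fixed vectors and the $f_j$ are independent uniform polynomials of degree less than $T$. This code is linear and satisfies (P2), so both security proofs are unchanged. The long and short shares of helper $n$ consist of its first
\[
u+(S+2)^n\quad\text{and}\quad u-(S+1)(S+2)^n
\]
symbols, respectively.

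For the index $i$ above, consider any $b$ members of $\cA$. The one with the largest index $n$ is among the $T+1$ largest in $\cA$, so its share is long. Since $(S+2)^n>(S+1)\sum_{n'<n}(S+2)^{n'}$, the lengths of their shares add up to at least $bu$.

Let $m_j$ members of $\cA$ send their $j$-th symbol. Eliminating $f_j$ leaves $(m_j-T)^+$ linear forms in $U$, and these forms can be prescribed freely by choosing the $c_{j,n}$. The total $\sum_j(m_j-T)^+$ is the sum of the $b$ smallest share lengths, so it is at least $bu$. Decoding therefore succeeds whenever a certain nonzero polynomial in the $c_{j,n}$ does not vanish. There are finitely many cases, so for large $q$ one choice serves them all.

Each helper sends at most $(S+1)u-(S+2)$ symbols per block. Hence
\[
R_Y=\frac{S+1-(S+2)^{-N}}{N_r-T}
\]
is achievable, which proves the last claim of Theorem \ref{th:zero}.

\subsection{Vanishing Error with Perfect Security}\label{sub:eps}
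For $\ell=0$, Subsection \ref{sub:gen} already gives the result. Let $\ell\ge1$, so that $m=\lceil N/S\rceil\ge3$. Run the first four rounds of Subsection \ref{sub:gen}. Helper $n$ then sets a score $z_{n,i}=1$ if it holds proposal $i$, and $z_{n,i}=0$ otherwise.

In every later round, the helpers send their scores and proposals. For each $i$, helper $n$ takes the scores of exactly $N-S$ helpers that it hears, sorts them as $v_1\le\dots\le v_{N-S}$, and sets
\[
z_{n,i}=v_1+v_{S+1}+\dots+v_{(m-2)S+1}.
\]
This is well defined because $(m-1)S<N$. Put $G=(m-1)^{r-4}$. The next lemma is also proved in Subsection \ref{sub:lem}.

\begin{lemma}\label{lem:score}
After round $r$, the scores are integers satisfying $|z_{n,i}-z_{n',i}|\le1$ and $z_{n,i^*}=G$ for all $n,n',i$. If $z_{n,i}>0$, then helper $n$ holds proposal $i$.
\end{lemma}

The dealer adds to all keys one independent uniform $\theta\in[G-1]$. Let $i_n$ be the least $i$ with $z_{n,i}\ge\theta$. If $z_{n,i_n}>\theta$, helper $n$ sends $\cI_{i_n}$ and $P_n(\cI_{i_n})$. Otherwise it sends an abstention symbol.

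\subsubsection*{Proof of Correctness}
If helper $n$ does not abstain, then $z_{n',i_n}\ge\theta$, and hence $i_{n'}\le i_n$, for every $n'$. All helpers that do not abstain therefore name the same set. The master outputs this set, or $\emptyset$ if it sees none. It decodes the sum if it has $N_r$ shares, and outputs $\hat W=0$ otherwise.

An abstention requires $\theta=z_{n,i}$ for some $n$ and some $i\ne i^*$. The scores depend only on the pattern, and those with $i\ne i^*$ take at most $2S$ values. Thus $\varepsilon\le 2S/(G-1)$.

\subsubsection*{Security and Rate}
Equation \eqref{eq:omega} holds with $(\Omega,\theta)$ in place of $\Omega$, which gives \eqref{eq:sec}. The set $\hat\cI$ is a function of $\theta$, so $(\Omega,\theta)$ remains independent of $W_{[K]}$ given $(O,W_{\cU},F_{\cU})$. As before, $(Y_{[N]},V_{\cT})$ is a function of $(\Omega,\theta,O)$. The leakage is therefore $0$. Finally, $L_X=L/a$ and $L_Y=L/b+O(1)$.

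\subsection{Proof of Lemmas \ref{lem:core} and \ref{lem:score}}\label{sub:lem}
In round 2, each helper hears one of the $S+1$ proposers, and so holds a proposal. In round 3, each helper hears at least $N-S$ helpers. By averaging, some helper is heard by at least $N-S$ helpers, and they all acquire a common proposal. Since $N-S>S$, every helper hears one of them in round 4. This proves Lemma \ref{lem:core}.

For Lemma \ref{lem:score}, use induction on the round. The score of $i^*$ is multiplied by $m-1$ in each round. A positive new score requires hearing a helper with a positive old score, and that helper forwards the proposal.

Finally, suppose that the old scores for $i$ lie in $\{z,z+1\}$ and that $c$ of them equal $z$. Among the scores taken by helper $n$, some number $c_n\in[c-S:c]$ equal $z$. Its new score is
\[
(m-1)z+\big|\{j\in[0:m-2]:jS\ge c_n\}\big|.
\]
Since $|c_n-c_{n'}|\le S$, two new scores differ by at most one.

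\section{Converse Proof}\label{sec:conv}
We first prove the cut-set bounds. We then construct a family of patterns, from which the remaining bounds follow.

Two guessing inequalities are used repeatedly. Let $U$ be a function of $W_{[K]}$ that is uniform on $\mathbb F_q^{hL}$. If $U$ is independent of $Q$, and $P$ consists of $p$ symbols, then every function $\phi$ satisfies
\begin{align}\label{eq:guess}
\Pr\big(\phi(Q,P)=U\big)\le q^{\,p-hL},
\end{align}
by a union bound over the values of $P$. Next, if the leakage is at most $\Lambda$, then under every pattern,
\begin{subequations}
\begin{align}
\Pr\big(\phi(Y_{[N]})=U\big)&\le q^{\Lambda L}\,\mathbb E\big[\max_u\Pr(U=u\mid O)\big]\label{eq:g2a}\\
&\le 2^Kq^{(\Lambda+1-h)L},\label{eq:guess2}
\end{align}
\end{subequations}
where \eqref{eq:g2a} follows from \eqref{eq:leak} with $\cT=\cU=\emptyset$, and \eqref{eq:guess2} holds because $O$ takes at most $2^Kq^L$ values.

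\subsection{Feasibility and the Cut-Set Bounds}\label{sub:cut}
Let user 1 reach exactly the helpers in $[N_r]$, and let all other users reach everyone. Let $\cB=[\min\{S,N_r\}]$ be missed by all helpers outside $\cB$ in every round, and take $\cA=[N]\setminus\cB$. Then $Y_{\cA}$ is determined by $X_{1,[N_r]\setminus\cB}$, the keys, and the variables of the other users. A correct output, together with the other gradients, yields $W_1$.

Choose $\cT\subseteq[N_r]\setminus\cB$ as large as possible subject to $|\cT|\le T$. By \eqref{eq:sec} and the independence assumptions,
\[
Q=\big(X_{1,\cT},Z_{[N]},W_{[2:K]},F_{[2:K]}\big)
\]
is independent of $W_1$. Hence \eqref{eq:guess} gives
\[
1-\varepsilon\le q^{(N_r-S-T)^+L_X-L}.
\]
Both regions are therefore empty if $N_r\le S+T$, and otherwise $R_X\ge\frac{1}{N_r-S-T}$. From now on, assume $N_r>S+T$.

Next, take the pattern in which nothing is missed, and let $\cA=[N_r]$. By \eqref{eq:sec}, $Y_{[T]}$ is independent of $W([K])$. So \eqref{eq:guess} gives $1-\varepsilon\le q^{(N_r-T)L_Y-L}$, and $R_Y\ge\frac{1}{N_r-T}$.

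\subsection{A Grid of Patterns}\label{sub:grid}
For $\cB\subseteq[N]$, write $\bnu\sim_{\cB}\bnu'$ if there is a $t_0\in[0:r]$ such that
\begin{enumerate}
\item $\cE_{t,n}=\cE'_{t,n}$ whenever $t<t_0$ or $n\notin\cB$;
\item $\cB\subseteq\cE_{t,n}$ whenever $t>t_0$ and $n\notin\cB$.
\end{enumerate}
In words, only the helpers in $\cB$ receive anything different, and afterwards no other helper hears them. The \emph{union} of patterns is taken entry by entry. Both conditions are preserved if we take the union of $\bnu$ and of $\bnu'$ with the same third pattern.

\begin{lemma}\label{lem:ind}
If $\bnu\sim_{\cB}\bnu'$, then for every realization of the random variables, each helper outside $\cB$ has the same state under both patterns at all times.
\end{lemma}
\begin{IEEEproof}
Regard the uploading phase as round 0. All messages sent up to round $t_0$ are the same under both patterns, and a helper outside $\cB$ receives the same ones. After round $t_0$, it hears only helpers outside $\cB$, and the same ones under both patterns. The claim follows by induction on the round.
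\end{IEEEproof}

\begin{lemma}\label{lem:chain}
Suppose $D\ge 1$. Fix a user $k$ and a partition of $[N]$ into $m\ge2$ blocks of size at most $S$. Let $M=(m-1)^{r+1}+1$. There are patterns $\bnu_0,\dots,\bnu_M$ and blocks $\cB_1,\dots,\cB_M$, with consecutive blocks distinct, such that
\begin{enumerate}
\item user $k$ reaches no helper in $\bnu_0$ and all helpers in $\bnu_M$, and the other users always reach all helpers;
\item every $\cE_{t,n}$ with $t\ge1$ is contained in one block;
\item $\bnu_{j-1}\sim_{\cB_j}\bnu_j$ for all $j\in[M]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use induction on $r$. For $r=0$, list the blocks as $\cB_1,\dots,\cB_m$, and let user $k$ reach exactly $\cB_1\cup\dots\cup\cB_j$ in $\bnu_j$.

Given a chain for $r$ rounds, we append a round as follows. Here, missing a block means missing all its members other than oneself. Extend $\bnu_0$ by letting everyone miss $\cB_1$, and $\bnu_M$ by letting everyone miss $\cB_M$. For $j\in[M-1]$, order the blocks with $\cB_j$ first and $\cB_{j+1}$ last. Replace $\bnu_j$ by $m-1$ extensions. In the $i$-th one, the helpers in the first $i$ blocks miss $\cB_{j+1}$, and the others miss $\cB_j$.

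The $i$-th and $(i+1)$-st extensions of $\bnu_j$ differ only in the new round, at the $(i+1)$-st block. They are thus related through that block, with $t_0=r+1$. In the last extension of $\bnu_{j-1}$ and the first extension of $\bnu_j$, all helpers outside $\cB_j$ miss exactly $\cB_j$ in the new round. These two are thus related through $\cB_j$, with the old $t_0$.

Consecutive blocks remain distinct, and the number $M-1$ of interior patterns is multiplied by $m-1$.
\end{IEEEproof}

Assume now that $\ell\ge1$, since nothing remains to be proved for $\ell=0$. Apply Lemma \ref{lem:chain} with singleton blocks to each user $i\in[\ell]$. This gives chains $\bnu^i_0,\dots,\bnu^i_M$ with $M=(N-1)^{r+1}+1$. For $x\in[0:M]^\ell$, define
\[
\bnu(x)=\bnu^1_{x_1}\cup\dots\cup\bnu^\ell_{x_\ell}.
\]
This is a valid pattern: each helper misses at most $\ell\le S$ helpers per round, and only $\ell\le D$ users can drop out.

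A \emph{cell} is a unit cube of this grid. Within a cell, direction $i$ corresponds to one step of the $i$-th chain, and hence to one helper, which we call the \emph{pivot} of direction $i$. Lemma \ref{lem:ind} gives the following fact.
\begin{itemize}
\item[(G1)] Moving along an edge of a cell changes the state of no helper other than the pivot of that direction.
\end{itemize}
For a zero-error scheme, the following also holds, for every $\cA$ and every realization of positive probability.
\begin{itemize}
\item[(G2)] Under $\bnu(x)$, the set $\hat\cI$ contains $[\ell+1:K]$. It contains $i\in[\ell]$ if $x_i=M$, and does not contain $i$ if $x_i=0$.
\end{itemize}
Indeed, surviving users must be included. If $x_i=0$, the output does not depend on $W_i$, so including $i$ would be wrong for some value of $W_i$.

A \emph{path} is a sequence $x^0,\dots,x^\ell$ of grid points in which each step raises one coordinate by one, and each coordinate is raised once. A path lies in one cell, and there are $\ell!M^\ell$ paths. We use the following cubical form of Sperner's lemma.

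\begin{lemma}[Kuhn \cite{Kuhn}]\label{lem:kuhn}
Let $M\ge 1$, and let $\lambda:[0:M]^\ell\to\{0,1\}^\ell$ satisfy $\lambda_i(x)=0$ when $x_i=0$ and $\lambda_i(x)=1$ when $x_i=M$. Then there is a path on which the number of leading zeros of $\lambda$ takes every value in $[0:\ell]$.
\end{lemma}

We call such a path \emph{complete}. Put
\[
U=\big(W_1,\dots,W_\ell,W([\ell+1:K])\big),
\]
which is uniform on $\mathbb F_q^{(\ell+1)L}$ because $K>\ell$. On a complete path, the $\ell+1$ sums
\begin{align}\label{eq:sums}
W([\ell+1:K])+\sum_{i=1}^\ell\lambda_i(x^j)W_i,\qquad j\in[0:\ell],
\end{align}
together with their labels determine $U$. This is because one label is zero, and the others, suitably ordered, form a triangular matrix with ones on the diagonal.

\subsection{Zero Error: Proof of the Bounds on $R_Y$}\label{sub:RY}
The next lemma is what connects the grid with security.

\begin{lemma}\label{lem:sim}
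Let $x$ and $x'$ be vertices of one cell. For every helper $n$, the response $Y_n^{\bnu(x')}$ is a function of the view $V_n^{\bnu(x)}$.
\end{lemma}
\begin{IEEEproof}
Let $\tilde x$ agree with $x'$ in the directions whose pivot is $n$, and with $x$ in the others. By (G1), $Y_n^{\bnu(x')}=Y_n^{\bnu(\tilde x)}$. Again by (G1), all helpers other than $n$ have the same states under $\bnu(x)$ and $\bnu(\tilde x)$. They therefore address the same messages to helper $n$. The view $V_n^{\bnu(x)}$ contains these messages, all uploads addressed to $n$, and $Z_n$. Discarding the messages missed under $\bnu(\tilde x)$ gives the state of helper $n$ under that pattern, and hence its response.
\end{IEEEproof}

Consider a zero-error scheme and fix $\cA=[N_r]$. For each realization, label $x$ by the indicator vector of $\hat\cI\cap[\ell]$ under $\bnu(x)$. By (G2) and Lemma \ref{lem:kuhn}, some path is complete. The path may depend on the realization, but there is a fixed path $x^0,\dots,x^\ell$ that is complete with probability at least $1/(\ell!M^\ell)$. When it is complete, the responses $Y_{\cA}$ along it yield the sums \eqref{eq:sums}, and hence $U$.

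Let $d_n$ be the number of steps of this path whose pivot is $n$. By (G1), all responses of helper $n$ along the path are given by $1+d_n$ of them: the first one, and the one after each of its own steps.

Let $\cT$ consist of the $T$ members of $\cA$ with the largest $d_n$. Either $d_n=0$ throughout $\cA\setminus\cT$, or $d_n\ge1$ throughout $\cT$. Since $\sum_nd_n=\ell$, in both cases
\[
\sum_{n\in\cA\setminus\cT}(1+d_n)\le N_r-T+(\ell-T)^+\triangleq\beta.
\]
Let $P$ collect these at most $\beta$ responses, and let $Q=V_{\cT}^{\bnu(x^0)}$. By Lemma \ref{lem:sim}, $(Q,P)$ determines $Y_{\cA}$ along the whole path. By \eqref{eq:sec}, $Q$ is independent of $U$. Now \eqref{eq:guess} gives
\begin{align}\label{eq:final}
\beta L_Y\ge(\ell+1)L-\log\big(\ell!M^\ell\big).
\end{align}
The last term does not depend on $L$, so $R_Y\ge(\ell+1)/\beta$. This is the bound in \eqref{eq:region} when $T\ge\ell$, and it is \eqref{eq:smallT} when $T<\ell$.

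\begin{remark}
Since $\log M=O(r+1)$, the bound on $R_Y$ from \eqref{eq:final} persists even if the number of rounds grows with the gradient length, provided that $r=o(L)$.
\end{remark}

\subsection{Zero Error: Proof of $\Lambda\ge\ell$}\label{sub:leak}
We now label cells instead of vertices, so that all $\ell+1$ sums appear under a single pattern. Index the cells by $y\in[M]^\ell$, where cell $y$ has the vertices $x$ with $x_i\in\{y_i-1,y_i\}$. Let $\cA(y)$ be the set of helpers that are not pivots of this cell. Then $|\cA(y)|\ge N-S\ge N_r$, and by (G1), $Y_{\cA(y)}$ is the same at all vertices of the cell.

Let $x(y)$ be the vertex whose $i$-th coordinate is $0$ if $y_i=1$, and $y_i$ otherwise. Label $y$ by the indicator vector of $\hat\cI\cap[\ell]$ decoded from $Y_{\cA(y)}$ under $\bnu(x(y))$. Since $M\ge2$, (G2) shows that the $i$-th entry of the label is $0$ when $y_i=1$ and $1$ when $y_i=M$.

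By Lemma \ref{lem:kuhn}, applied to the grid $[M]^\ell$, some fixed path of cells $y^0,\dots,y^\ell$ is complete with probability at least $1/(\ell!M^\ell)$. All these cells contain the vertex $x=y^0$. Under the single pattern $\bnu(x)$, the responses $Y_{[N]}$ therefore contain the inputs of all $\ell+1$ decoders, and they yield $U$ whenever the path is complete. By \eqref{eq:guess2} with $h=\ell+1$,
\[
\Lambda L\ge\ell L-\log\big(2^K\ell!M^\ell\big).
\]
Letting $L\to\infty$ gives $\Lambda\ge\ell$, which completes the proof of Theorem \ref{th:zero}.

\begin{remark}
In this attack the master colludes with no one, and it obtains the individual gradients $W_1,\dots,W_\ell$. If $\hat\cI$ depends only on $\bnu$ and $\cA$, then the same path is complete for all realizations. In that case $I(W_{[K]};Y_{[N]}\mid O)\ge\ell L$ under $\bnu(x)$, so the bound also holds for mutual information.
\end{remark}

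\subsection{Proof of the Lower Bound on $\varepsilon_r$}\label{sub:exp}
Consider a scheme with leakage $0$. Apply Lemma \ref{lem:chain} to user 1 with $m=\lceil N/S\rceil$ blocks, so that now $M=(m-1)^{r+1}+1$. For $j\in[M]$, the responses of $[N]\setminus\cB_j$ are the same under $\bnu_{j-1}$ and $\bnu_j$. Let the $j$-th output be the one decoded from them, using the decoder for $\bnu_0$ if $j=1$ and for $\bnu_j$ otherwise.

With probability at least $1-M\varepsilon$, all $M$ outputs are correct. They then all include $[2:K]$, and the last one includes user 1. The first output does not depend on $W_1$, so it is correct and includes user 1 with probability at most $q^{-L}$.

In the remaining case, there is a $j\in[M-1]$ such that the $j$-th output excludes user 1 and the next output includes it. Both are functions of $Y_{[N]}^{\bnu_j}$, and together they give $(W_1,W([2:K]))$. By \eqref{eq:guess2} with $\Lambda=0$ and $h=2$, this has probability at most $2^Kq^{-L}$ for each $j$. Therefore
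\[
1-M\varepsilon\le M2^Kq^{-L}.
\]
Letting $L\to\infty$ gives $\varepsilon_r\ge1/M$, which completes the proof of Theorem \ref{th:eps}.

\section{Conclusions}\label{sec:end}
We studied hierarchical secure aggregation of long gradients with a silent master, $D$ dropouts, and $S\le N-N_r$ straggling inter-helper links per helper and round. When $N_r>S+T$, zero error forces a worst-case leakage of exactly $\ell=\min\{S,D\}$ gradients. If also $T\ge\ell$, it multiplies the optimal helper-to-master rate by exactly $\ell+1$. Four rounds attain these values, and further rounds do not improve them. Allowing a vanishing error removes both penalties. The exact zero-error helper-to-master rate for $T<\ell$ remains open within a factor of two.

\end{document}
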